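# A short proof of the sample complexity bound for Schrödinger potential estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the oracle inequality of Puchkin et al. [2025] for the Kullback-Leibler (KL) risk of an empirical risk minimizer over a class of Schrödinger log-potentials. The original argument compares the Ornstein-Uhlenbeck semigroup with its ergodic limit. We replace this comparison by Jensen's inequality, which shows that the terminal log-density is Lipschitz in the parameter. One exponential moment bound and a union bound then complete the proof. The resulting inequality is somewhat sharper than the original one, and it holds for every time horizon and every sub-Gaussian initial distribution.

## 1 Introduction

A Schrödinger bridge is the process closest in relative entropy to a reference process among those with prescribed densities $\rho_0$ and $\rho_T^*$ at times $0$ and $T$ [Léonard, 2014]. It is a Doob transform of the reference process and is determined by one function, the Schrödinger potential [Dai Pra, 1991]. If $\mathsf q(y\,|\,x)$ is the reference transition density over $[0,T]$, then a candidate potential $e^\psi$ steers $\rho_0$ to

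$$\rho_T^\psi(y)=\int\frac{\mathsf q(y\,|\,x)\,e^{\psi(y)}}{\int \mathsf q(y'\,|\,x)\,e^{\psi(y')}\,\mathrm dy'}\;\rho_0(x)\,\mathrm dx. \tag{1}$$

Suppose that $\rho_0$ is known and that $Y_1,\dots,Y_n\sim\rho_T^*$ are i.i.d. We consider any empirical risk minimizer over a class $\Psi$,

$$\widehat\psi\in\operatorname*{argmin}_{\psi\in\Psi}\Big\{-\frac1n\sum_{i=1}^n\log\rho_T^\psi(Y_i)\Big\},\qquad \widehat\rho_T=\rho_T^{\widehat\psi}. \tag{2}$$

Puchkin et al. [2025, Theorem 1] bound its excess KL-risk when the reference process is an Ornstein-Uhlenbeck process, $\rho_0$ is standard Gaussian, and $T$ is large. In the realizable case their bound is $\mathcal O(\log^2n/n)$.

Their proof uses nine auxiliary lemmas, and most of it is spent on the continuity of $\psi\mapsto\log\rho_T^\psi$. That part involves the Kolmogorov-Fokker-Planck equation, chi-squared moment bounds, a Gronwall-type lemma, and an eight-step estimate of a ratio of Gaussian integrals.

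**Contribution** We derive the theorem from two elementary lemmas, both proved in full.

- Lemma 5.1 is a Lipschitz bound for $\log\rho_T^\psi$. The change of a normalizing constant under a small perturbation is an exponential moment with a small exponent. By Jensen's inequality, a crude bound at one fixed exponent controls all such moments. Ergodicity plays no role.
- Lemma 5.2 compares the risks of two fixed densities by a single Chernoff bound. It replaces the Orlicz norm estimates and the Bernstein and Pisier inequalities of the original proof. Its constants do not involve $\sup\rho_T^*$.

**Paper structure** Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 states our bound and the original theorem, which follows from it. Section 5 deduces both from the two lemmas, whose proofs are in Appendices A and B.

## 2 Related work

**Schrödinger potential estimation** The closest work is [Puchkin et al., 2025]. We keep its setting and its standard outer scheme, a finite net combined with a variance-sensitive deviation bound (see also [Massart, 2007]).

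A revised version of that paper [Puchkin et al., 2026a, Theorem 1] allows any $T$. However, it requires $\rho_0$ to have bounded support and its constant depends on $\sup\rho_T^*$, so it does not contain the original theorem. Bounded support of $\rho_0$ is also assumed by Korotin et al. [2024] and Puchkin et al. [2026b], who estimate the coupling rather than the marginal. Patarusau et al. [2026] treat a Gaussian $\rho_0$ in a low-dimensional data model, under a mixing condition that strengthens with $n$.

**Bounds on potentials** We write the transformed kernel as an exponential family, as Korotin et al. [2024] and Puchkin et al. [2026b] do for computational purposes. Mena and Niles-Weed [2019] bound normalized entropic potentials of sub-Gaussian measures by Jensen's inequality. Our lower bound in (12) combines this idea with the change of measure of Donsker and Varadhan [1975]. Its limiting case $T=\infty$ appears in the proof of Lemma B.2 in [Puchkin et al., 2025].

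**Fast rates for the logarithmic loss** Controlling moments of a log-likelihood ratio by a divergence, at the cost of a logarithmic factor, is classical. See [Wong and Shen, 1995], and [Grünwald and Mehta, 2020, Kaji, 2026] for later developments. Zhang [2006] derives risk bounds directly from exponential moments. Lemma 5.2 is an elementary variant of these arguments in which only the ratio of the two competing densities needs an envelope.

## 3 Preliminaries and notations

**Multivariate Ornstein-Uhlenbeck process** Fix $b>0$, $m\in\mathbb R^d$, and a symmetric positive definite matrix $\Sigma$, and consider

$$\mathrm dX_t^0=b(m-X_t^0)\,\mathrm dt+\Sigma^{1/2}\,\mathrm dW_t. \tag{3}$$

Its transition density $\mathsf q(\cdot\,|\,x)$ over $[0,T]$ is that of $\mathcal N\big(m+e^{-bT}(x-m),\Sigma_T\big)$, where

$$\Sigma_T=\frac{s}{2b}\,\Sigma,\qquad s=1-e^{-2bT}.$$

We write $\mathcal T_\infty\psi$ for the mean of $\psi$ under the stationary law $\mathcal N(m,\Sigma/(2b))$.

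**Other notations** The density of $\mathcal N(0,aI_d)$ is $\gamma_a$, and $\gamma=\gamma_1$. We put $\mathsf{KL}(p,p')=\int p\log(p/p')$ and $P_nf=n^{-1}\sum_if(Y_i)$, and $Y$ always has density $\rho_T^*$. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

Constants denoted by $C$ or hidden in $\lesssim$ depend only on $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|m\|$, $b$, $1\wedge bT$, and the parameters $\mathtt v$ and $\sigma$ introduced below. In particular, $1/s\lesssim1$. We often use Jensen's inequality in the form

$$\mathbb Ee^{\eta V}\le\big(\mathbb Ee^{cV}\big)^{\eta/c},\qquad 0\le\eta\le c,\quad c>0. \tag{4}$$

## 4 Main result

The following four assumptions are those of Puchkin et al. [2025].

**Assumption 1.** *The reference process is (3).*

**Assumption 2.** *The density $\rho_T^*$ is bounded, and $\mathbb Ee^{u^\top Y}\le e^{\mathtt v^2\|u\|^2/2}$ for all $u\in\mathbb R^d$.*

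**Assumption 3.** *For some $\Lambda,M\ge0$, every $\psi\in\Psi$ satisfies $\mathcal T_\infty\psi=0$ and*

$$-\Lambda\|\Sigma^{-1/2}(y-m)\|^2-M\le\psi(y)\le M,\qquad y\in\mathbb R^d.$$

**Assumption 4.** *We have $\Psi=\{\psi_\theta:\theta\in\Theta\}$ with $\Theta\subseteq[-R,R]^D$, and for some $L\ge0$*

$$|\psi_\theta(y)-\psi_{\theta'}(y)|\le L(1+\|y\|^2)\|\theta-\theta'\|_\infty,\qquad\theta,\theta'\in\Theta,\quad y\in\mathbb R^d.$$

We abbreviate

$$K=\Lambda d+M+d,\qquad\kappa=\inf_{\psi\in\Psi}\mathsf{KL}(\rho_T^*,\rho_T^\psi).$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\int e^{\|x\|^2/\sigma^2}\rho_0(x)\,\mathrm dx\le e^d$ for some $\sigma>0$. For all $T>0$, $n\ge1$, and $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*

$$\mathsf{KL}(\rho_T^*,\widehat\rho_T)-\kappa\lesssim\sqrt{\Upsilon_0\,\kappa}+\Upsilon_0,\qquad\Upsilon_0=K\Big(D\log(1+2RLn)+\log\frac e\delta\Big)\frac{\log(en)}n.$$

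The original theorem is a consequence.

**Corollary 1** (Theorem 1 of Puchkin et al. [2025]). *Let Assumptions 1–4 hold, let $\rho_0=\gamma$, and let $bT\ge(5+\log d)\vee\log\big(160b(\mathtt v^2\vee1)\|\Sigma^{-1}\|\big)$. For every $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*

$$\mathsf{KL}(\rho_T^*,\widehat\rho_T)-\kappa\lesssim\sqrt{\Upsilon\,\kappa}+\Upsilon,\qquad\Upsilon=K\Big(d+\log\frac{RLn}\delta+(M\vee\log\Lambda)\sqrt d\,e^{-bT}\Big)\frac{D\log n}n,$$

*with a constant determined by $\Sigma$, $m$, $b$, and $\mathtt v$.*

As written, $\Upsilon$ can be zero or negative for degenerate parameter values. We therefore read the corollary with the usual convention that $n\ge2$ and that the factor in parentheses is at least $1$. The latter holds whenever $RLn\ge\delta$.

The constant in Corollary 1 is free of $\sup\rho_T^*$, as the original statement asserts, although this quantity enters Step 1 of the original proof. Of the condition on $T$, we use only $bT\ge1$. Theorem 1 also covers compactly supported $\rho_0$, the setting of [Puchkin et al., 2026a].

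## 5 Proof of Theorem 1

Write $\rho_\theta=\rho_T^{\psi_\theta}$, $\mathcal L(\theta)=\mathsf{KL}(\rho_T^*,\rho_\theta)$, and $\widehat\psi=\psi_{\widehat\theta}$. The proof has four steps.

**Step 1: log-density properties.** Let $G\sim\mathcal N(0,I_d)$ be independent of $Y$. By Assumption 2,

$$\mathbb Ee^{\|Y\|^2/(4\mathtt v^2)}=\mathbb Ee^{G^\top Y/(\sqrt2\,\mathtt v)}\le\mathbb Ee^{\|G\|^2/4}=2^{d/2}.$$

In view of (4), the function $U(y)=\frac12+\frac{\|y\|^2}{4\mathtt v^2d}$ satisfies

$$\mathbb Ee^{U(Y)}\le\sqrt{2e}\le e,\qquad\text{and hence}\qquad\mathbb EU(Y)\le1. \tag{5}$$

This function controls both the size and the increments of the log-likelihood ratios.

**Lemma 5.1.** *Under the conditions of Theorem 1, $\mathcal L(\theta)$ is finite for every $\theta\in\Theta$. Moreover, there is a number $B$ with $1\le B\lesssim K$ such that*

$$\Big|\log\frac{\rho_\theta(y)}{\rho_{\theta'}(y)}\Big|\le B\,U(y)\,\big(1\wedge L\|\theta-\theta'\|_\infty\big)\qquad\text{for all }\theta,\theta'\in\Theta,\ y\in\mathbb R^d.$$

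The proof is in Appendix A.

**Step 2: two fixed densities.** The next lemma, proved in Appendix B, is the only deviation bound for the loss that we need.

**Lemma 5.2.** *Let $p$ and $p'$ be positive densities with $\mathsf{KL}(\rho_T^*,p)$ and $\mathsf{KL}(\rho_T^*,p')$ finite. Suppose that $|\log(p'/p)|\le BU$, where $B\ge1$ and $\mathbb Ee^{U(Y)}\le e$. For any $t\in(0,1]$ and $H\ge1$, with probability at least $1-e^{-H}$,*

$$(1-t)\,\mathsf{KL}(\rho_T^*,p)\le(1+t)\,\mathsf{KL}(\rho_T^*,p')+P_n\log\frac{p'}p+\frac{23BH\log(en)}{tn}.$$

We apply it with the following deterministic quantities:

$$H=D\log(1+2RLn)+\log\frac e\delta,\qquad\Delta=\frac{BH\log(en)}n,\qquad t=\frac12\sqrt{\frac\Delta{\kappa+\Delta}}.$$

**Step 3: a finite net.** Divide $[-R,R]^D$ into $(1\vee\lceil2RLn\rceil)^D$ equal cubes, and choose one point of $\Theta$ in each cube that meets $\Theta$. The resulting set $\Theta_0$ has at most $(1+2RLn)^D$ elements. Fix also $\theta^\circ\in\Theta$ with $\mathcal L(\theta^\circ)\le\kappa+\Delta$. By the two lemmas and the union bound, with probability at least $1-\delta$,

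$$(1-t)\mathcal L(\theta)\le(1+t)(\kappa+\Delta)+P_n\log\frac{\rho_{\theta^\circ}}{\rho_\theta}+\frac{23\Delta}t\qquad\text{for all }\theta\in\Theta_0. \tag{6}$$

Markov's inequality and (5) give $\mathbb P(P_nU>H)\le e^{n(1-H)}\le\delta$. From now on we work on the event where both (6) and $P_nU\le H$ hold. Its probability is at least $1-2\delta$.

**Step 4: final bound.** Let $\theta\in\Theta_0$ lie in the same cube as $\widehat\theta$, so that $L\|\theta-\widehat\theta\|_\infty\le1/n$. Lemma 5.1, the bound (5), and the definition (2) yield

$$\mathcal L(\widehat\theta)-\mathcal L(\theta)\le\frac Bn\le\Delta,\qquad P_n\log\frac{\rho_{\theta^\circ}}{\rho_\theta}\le P_n\log\frac{\rho_{\widehat\theta}}{\rho_\theta}\le\frac{BH}n\le\Delta.$$

Substituting these bounds into (6), we get $(1-t)\big(\mathcal L(\widehat\theta)-\kappa\big)\le2t\kappa+27\Delta/t$. Since $t\le1/2$,

$$\mathcal L(\widehat\theta)-\kappa\le4t\kappa+\frac{54\Delta}t\le110\big(\sqrt{\Delta\kappa}+\Delta\big).$$

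As $\Delta\lesssim\Upsilon_0$, Theorem 1 follows. $\square$

**Proof of Corollary 1.** We may take $\sigma=2$, and $1\wedge bT=1$, so the constants depend only on $\Sigma$, $m$, $b$, and $\mathtt v$. If $RLn\ge1$, then

$$D\log(1+2RLn)+\log\frac e\delta\le3D\Big(d+\log\frac{RLn}\delta\Big).$$

Together with $\log(en)\le3\log n$, this gives $\Upsilon_0\le9\Upsilon$, and Theorem 1 applies. If $RLn<1$, then Lemma 5.1 and (5) give the deterministic bound $\mathcal L(\widehat\theta)-\kappa\le2RLB\le2B/n\lesssim\Upsilon$. $\square$

## A Proof of Lemma 5.1

**Step 1: change of variables.** Put

$$z=\Sigma_T^{-1/2}(y-m),\qquad\xi=e^{-bT}\Sigma_T^{-1/2}(x-m),\qquad\bar\psi(z)=\psi(y),$$

and let $\mu$ be the law of $\xi$ when $x\sim\rho_0$. Then $\mathsf q(y\,|\,x)=\det(\Sigma_T)^{-1/2}\gamma(z)\,e^{\xi^\top z-\|\xi\|^2/2}$. The factor $e^{-\|\xi\|^2/2}$ cancels in (1), so

$$\rho_T^\psi(y)=\det(\Sigma_T)^{-1/2}\,\gamma(z)\,e^{\psi(y)}A_\psi(z), \tag{7}$$

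where

$$A_\psi(z)=\int\frac{e^{\xi^\top z}}{Z_\psi(\xi)}\,\mu(\mathrm d\xi),\qquad Z_\psi(\xi)=\int e^{\bar\psi(w)+\xi^\top w}\,\gamma(w)\,\mathrm dw. \tag{8}$$

Since $\|\Sigma_T\|\vee\|\Sigma_T^{-1}\|\lesssim1$, we have

$$1+\|z\|^2\lesssim1+\|y\|^2\lesssim1+\|z\|^2,\qquad\|\xi\|^2\lesssim1+\|x\|^2. \tag{9}$$

By (4), (9), and the condition on $\rho_0$, there is $c\in(0,1]$ with $1/c\lesssim1$ and $\int e^{2c\|\xi\|^2}\mathrm d\mu\le e^d$. Jensen's inequality and $\xi^\top z\le c\|\xi\|^2+\|z\|^2/(4c)$ give, respectively,

$$\int\|\xi\|^2\,\mathrm d\mu\le\frac d{2c},\qquad\int e^{\xi^\top z+c\|\xi\|^2}\,\mathrm d\mu\le e^{d+\|z\|^2/(4c)}. \tag{10}$$

**Step 2: crude bounds.** In the new coordinates the stationary density is $\gamma_{1/s}$. Both $\bar\psi(w)$ and $\xi^\top w$ have mean zero under it, the former because $\mathcal T_\infty\psi=0$. Jensen's inequality with respect to $\gamma_{1/s}$ therefore gives

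$$\log Z_\psi(\xi)\ge\int\Big(\bar\psi(w)+\xi^\top w+\log\frac{\gamma(w)}{\gamma_{1/s}(w)}\Big)\gamma_{1/s}(w)\,\mathrm dw=-\frac d2\Big(\frac1s-1+\log s\Big). \tag{11}$$

Using $\psi\le M$ for the opposite bound, we obtain

$$e^{-d/(2s)}\le Z_\psi(\xi)\le e^{M+\|\xi\|^2/2}. \tag{12}$$

The lower bound in (12) and the second bound in (10) show that $\log A_\psi(z)\le C(d+\|z\|^2)$. The upper bound in (12) and Jensen's inequality show that

$$\log A_\psi(z)\ge\int\Big(\xi^\top z-M-\frac{\|\xi\|^2}2\Big)\mathrm d\mu\ge-M-\frac{\|z\|^2}2-\int\|\xi\|^2\,\mathrm d\mu.$$

Hence, by the first bound in (10),

$$|\log A_\psi(z)|\lesssim M+d+\|z\|^2\qquad\text{for all }\psi\in\Psi. \tag{13}$$

**Step 3: from crude bounds to a Lipschitz bound.** Let $\psi=\psi_\theta$, $\phi=\psi_{\theta'}$, and $\varepsilon=L\|\theta-\theta'\|_\infty$. We claim that

$$\Big|\log\frac{A_\psi(z)}{A_\phi(z)}\Big|\lesssim(1\wedge\varepsilon)\,(M+d+\|z\|^2). \tag{14}$$

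By Assumption 4 and (9), $|\bar\psi(w)-\bar\phi(w)|\le\eta(1+\|w\|^2)/4$, where $\eta=C\varepsilon$ and $C\ge1$. If $\eta>c$, then $1\lesssim\varepsilon$, and (14) follows from (13). So let $\eta\le c$.

The ratio $Z_\phi(\xi)/Z_\psi(\xi)$ is the mean of $e^{\bar\phi-\bar\psi}$ under the probability density $e^{\bar\psi(w)+\xi^\top w}\gamma(w)/Z_\psi(\xi)$. Apply (4), then $\psi\le M$, (12), and the identity $\int e^{\|w\|^2/4+\xi^\top w}\gamma(w)\,\mathrm dw=2^{d/2}e^{\|\xi\|^2}$. This gives

$$\frac{Z_\phi(\xi)}{Z_\psi(\xi)}\le\Big(\int e^{(1+\|w\|^2)/4}\,\frac{e^{\bar\psi(w)+\xi^\top w}}{Z_\psi(\xi)}\,\gamma(w)\,\mathrm dw\Big)^{\eta}\le e^{\eta(M+Cd+\|\xi\|^2)}.$$

In turn, $A_\psi(z)/A_\phi(z)$ is the mean of $Z_\phi/Z_\psi$ under the probability measure $e^{\xi^\top z}\mu(\mathrm d\xi)/\big(Z_\phi(\xi)A_\phi(z)\big)$. Applying (4) again, and then (10), (12), and (13), we get

$$\frac{A_\psi(z)}{A_\phi(z)}\le e^{\eta(M+Cd)}\Big(\int\frac{e^{\xi^\top z+c\|\xi\|^2}}{Z_\phi(\xi)A_\phi(z)}\,\mu(\mathrm d\xi)\Big)^{\eta/c}\le e^{C\eta(M+d+\|z\|^2)}.$$

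Exchanging $\psi$ and $\phi$ proves (14).

**Step 4: conclusion.** Assumptions 3 and 4 give

$$|\psi(y)-\phi(y)|\le\big(2M+\Lambda\|\Sigma^{-1/2}(y-m)\|^2\big)\wedge\varepsilon(1+\|y\|^2).$$

Combining this with (7), (9), and (14), we find that

$$\Big|\log\frac{\rho_\theta(y)}{\rho_{\theta'}(y)}\Big|\lesssim(1\wedge\varepsilon)\big(M+(1+\Lambda)(d+\|y\|^2)\big)\lesssim(1\wedge\varepsilon)\,K\,U(y).$$

Finally, (7), (13), and Assumption 3 show that $|\log\rho_\theta(y)|$ grows at most quadratically. Since $\rho_T^*$ is bounded and has a finite second moment, $\mathcal L(\theta)<\infty$. This is the only use of the boundedness of $\rho_T^*$. $\square$

## B Proof of Lemma 5.2

Put

$$\alpha=\log\frac{\rho_T^*(Y)}{p(Y)},\qquad\beta=\log\frac{\rho_T^*(Y)}{p'(Y)},\qquad\zeta=\alpha-\beta=\log\frac{p'(Y)}{p(Y)},$$

and let $S=\mathbb E\alpha+\mathbb E\beta=\mathsf{KL}(\rho_T^*,p)+\mathsf{KL}(\rho_T^*,p')$. We write $U$ for $U(Y)$.

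**Step 1: a weighted second moment.** For all real $a$,

$$f(a):=e^{-a}-1+a\ge\frac{a^2}{2+|a|}.$$

For $a\le0$ this follows from $f(a)\ge a^2/2$, and for $a\ge0$ it is equivalent to $\tanh(a/2)\le a/2$. The right-hand side increases with $|a|$, and $|\alpha|\vee|\beta|\ge|\zeta|/2$. Therefore $f(\alpha)+f(\beta)\ge\zeta^2/(8+2|\zeta|)$. Since $\mathbb Ee^{-\alpha}\le1$ and $\mathbb Ee^{-\beta}\le1$, taking expectations gives

$$\mathbb E\,\frac{\zeta^2}{8+2|\zeta|}\le S. \tag{15}$$

**Step 2: Chernoff's bound.** Let $\ell=\log(en)$ and $\lambda=t/(22B\ell)$, so that $\lambda|\zeta|\le U/(4\ell)$.

If $U\le4\ell$, then $(8+2|\zeta|)\,e^{\lambda|\zeta|}\le16eB\ell\le44B\ell$. If $U>4\ell$, then the inequality $U^2\le3e^{U/2}$ gives

$$\zeta^2e^{\lambda|\zeta|}\le B^2U^2e^{U/4}\le3B^2e^{3U/4}\le3B^2e^{U-\ell}.$$

The two cases, together with (15) and $\mathbb Ee^U\le e$, show that

$$\mathbb E\,\zeta^2e^{\lambda|\zeta|}\le44B\ell S+\frac{3B^2}n.$$

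By Taylor's formula, $e^{-a}\le1-a+a^2e^{|a|}/2$. Consequently,

$$\log\mathbb Ee^{-\lambda\zeta}\le-\lambda\,\mathbb E\zeta+\frac{\lambda^2}2\,\mathbb E\,\zeta^2e^{\lambda|\zeta|}\le-\lambda\Big(\mathbb E\zeta-tS-\frac Bn\Big).$$

Apply Markov's inequality to $\exp\{-\lambda nP_n\log(p'/p)\}$, which is a product of $n$ independent copies of $e^{-\lambda\zeta}$. With probability at least $1-e^{-H}$,

$$\mathbb E\zeta-tS\le P_n\log\frac{p'}p+\frac Bn+\frac H{\lambda n}\le P_n\log\frac{p'}p+\frac{23BH\ell}{tn}.$$

The left-hand side equals $(1-t)\,\mathsf{KL}(\rho_T^*,p)-(1+t)\,\mathsf{KL}(\rho_T^*,p')$, which proves the lemma. $\square$
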